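# Robust $k$-means: Breakdown by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $k$-means attaches a penalized error term to each observation, so that distant points stop attracting the centers. Georgogiannis (2016) showed that, for every unbiased proximal map, replacing two samples can nevertheless send a center to infinity. His proof classifies the partitions of a specially built dataset and estimates the risk of the unwanted ones. We give a shorter proof that examines no partition and only counts the samples within reach of the centers. It applies to every dimension, every unbiased proximal map and every admissible number of inliers. We also show that the companion claim, that one replacement is harmless, needs two provisos, and we prove it with them.

## 1 Introduction

Let $f:\mathbb R\to[0,\infty)$ be an even, lower semi-continuous penalty that is smallest at the origin. Subtracting a constant, we take $f(0)=0$. For samples $\mathcal X^n=(x_1,\dots,x_n)$ in $\mathbb R^p$, the robust $k$-means problem [4, 8] asks for centers $\mathcal C=(c_1,\dots,c_k)$ that minimize

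$$
R(\mathcal C)=\sum_{i=1}^n\ \min_{1\le l\le k}\ \min_{o_i\in\mathbb R^p}\Big\{\tfrac12\|x_i-c_l-o_i\|^2+f(\|o_i\|)\Big\}. \tag{RKM}
$$

The norm is Euclidean, and the usual tuning parameter $\lambda$ is absorbed into $f$. A sample is an *inlier* of a solution if its error $o_i$ is zero. An *$m$-modification* $\mathcal X^n_m$ is obtained by replacing $m$ samples with arbitrary points. The procedure *breaks down* with $m$ replacements if the optimal centers are unbounded over the $m$-modifications of some fixed dataset. The least such $m$, divided by $n$, is the *universal breakdown point* [5, 6]. It is studied for a prescribed number $r$ of inliers.

**Two outliers:** The main result of Georgogiannis [6, Theorem 1] is that two replacements break down (RKM) whenever $k\ge2$, $n\ge r\ge k+2$, and the proximal map of $f$ is unbiased. Following Ritter [7], his proof uses a dataset made of a tight bulk, a distant pair and isolated points. We keep this arrangement and replace its analysis by two observations. Optimal centers must come close to $r$ samples, and no $k$ centers can do so without coming close to the pair.

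**One outlier:** The value $2/n$ for the breakdown point also requires a lower bound, stated as Proposition 2 in [6]. Section 3.2 gives a counterexample to that statement and a corrected version.

## 2 Preliminaries on the loss

The Moreau envelope and the proximal map of $f$ are

$$
\phi(t)=\min_{s\in\mathbb R}\big\{\tfrac12(t-s)^2+f(s)\big\},\qquad
P(t)=\operatorname*{argmin}_{s\in\mathbb R}\big\{\tfrac12(t-s)^2+f(s)\big\}.
$$

The minimum is attained because the expression is lower semi-continuous and coercive in $s$. We adopt the standing assumption of [6] that $P$ is a shrinkage rule: $s\le t$ whenever $t\ge0$ and $s\in P(t)$. The map is *unbiased* if, for some $\tau>0$,

$$
P(t)=\{t\}\quad\text{for all } |t|>\tau. \tag{1}
$$

We assume $f\not\equiv0$, since otherwise all centers are optimal and breakdown is immediate.

For $u,o\in\mathbb R^p$ we have $\|u-o\|\ge\big|\|u\|-\|o\|\big|$, with equality when both lie on one ray from the origin. As $f$ is even, the innermost minimum in (RKM) therefore equals $\phi(\|x_i-c_l\|)$, and a minimizing error has $\|o_i\|\in P(\|x_i-c_l\|)$. We call $\min_l\phi(\|x_i-c_l\|)$ the *loss* of $x_i$.

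The next lemma records the standard properties of the loss. All proofs are in the appendix, and none relies on a cited result.

**Lemma 1.** *Let $P$ be unbiased. On $[0,\infty)$, the function $\phi$ is non-decreasing, satisfies $0\le\phi(t)\le t^2/2$, and equals a constant $M>0$ for $t>\tau$. Optimal centers exist for every dataset.*

Call a sample *covered* if it lies within distance $\tau$ of some center. An uncovered sample has loss $M$, and by (1) it is not an inlier. For hard thresholding at $\tau$, being covered and being an inlier are the same, apart from a tie at distance exactly $\tau$. For other maps the two notions can differ, so we keep track of both.

## 3 On the number of outliers that cause breakdown

### 3.1 Two replacements: the case of a distant pair

**Theorem 1** (Breakdown of (RKM)). *Let $p\ge1$, $k\ge2$ and $n\ge r\ge k+1$, and let $P$ be unbiased. There are a dataset $\mathcal X^n$ and 2-modifications $\mathcal X^n_2(t)$, $t\ge0$, such that every optimal set of centers for $\mathcal X_2^n(t)$ covers exactly $r$ samples and contains a center of norm at least $t$.*

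*In addition, either one of the following can be arranged:*

1. *each $\mathcal X^n_2(t)$ has an optimal solution with exactly $r$ inliers;*
2. *$\mathcal X^n$ and each $\mathcal X^n_2(t)$ consist of distinct points.*

This contains Theorem 1 of [6] and adds the case $r=k+1$. To see the idea, take $n=9$, $r=8$, $k=2$, and three tight, distant groups of sizes $2$, $6$ and $1$. Centers in the first two groups give a risk close to $M$. Centers that miss the pair give a risk of at least $2M$. A center must therefore follow the pair wherever it goes.

The two additional properties can be had together, unless the proximal map rules this out for all datasets.

**Corollary 1.** *If $0\in P(\delta)$ for some $\delta>0$, as for hard thresholding, the samples in Theorem 1 can be chosen distinct and such that every optimal solution has exactly $r$ inliers. If there is no such $\delta$, no solution on distinct samples has more than $k$ inliers.*

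### 3.2 One replacement: the role of ties

**Proposition 1.** *Let $P$ be unbiased and $n\ge2$. Let $\mathcal Y$ consist of the $n-1$ unchanged samples of a 1-modification, and let $D$ be its diameter. If some optimal set of centers leaves a sample uncovered, then some optimal set has all its centers within distance $D$ of $\mathcal Y$.*

Now fix $k\ge2$ and $k+1\le r<n$, and consider the modifications on which an optimal solution covers exactly $r$ samples. Resolve ties between optimal solutions in favor of the smallest $\max_l\|c_l\|$. Theorem 1 and Proposition 1 then show that the universal breakdown point is exactly $2/n$.

Both the restriction $r<n$ and a rule for ties are needed.

**Proposition 2.** *Under the hypotheses of Theorem 1, there are a dataset and 1-modifications $\mathcal X^n_1(t)$, $t\ge0$, each having an optimal solution with exactly $r$ covered samples, all of them inliers, and a center of norm at least $t$. If $r=n$, every optimal solution has such a center.*

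Thus Proposition 2 of [6], which bounds the optimal centers after one replacement for all $k+1<r\le n$, does not hold as stated. If every optimal solution is admitted, the universal breakdown point is $1/n$. The two-outlier theorem is unaffected.

## 4 Relating the proof to earlier work and to trimmed $k$-means

Gallegos and Ritter [5] studied universal breakdown values for trimmed clustering. The proof in [6, Appendix A.5] is the only earlier one we know for (RKM). It is presented there as an adaptation of [7, Theorem 2.9], and it imports a combinatorial lemma [7, Lemma 2.8] that sorts the $k$-partitions of all $r$-element subsets into two kinds. It then excludes the second kind by choosing a cluster with two distant members, deriving triangle-inequality bounds for the samples of the bulk, and letting a separation constant tend to infinity.

Appendix A.2 needs no partition lemma, no cases for mixed clusters and no limit in the separation. Its only lower bound on the risk is that an uncovered sample costs $M$. The same bound shows that the optimum covers exactly $r$ samples. This needs proof, because $r$ is an output of (RKM), whereas the comparison in [6] is between solutions already assumed to retain $r$ samples.

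The underlying intuition, that a group of outliers can take a center from a small cluster, is well known; see [3, Section 6] and the point-mass example for trimmed clustering in [2, Example 17]. Counting centers in disjoint neighborhoods of the groups also appears in the robustness guarantee of [1], as reproduced in [6, Appendix A.7]. The relocation of centers in our proof of Proposition 1 comes from [6, Appendix A.4].

The count also handles trimmed $k$-means, which minimizes the sum of the $r$ smallest squared distances from samples to their nearest centers. Take the dataset of Appendix A.2 with $\tau=1$ and $r\varepsilon^2\le1$. The centers $\mathcal C^0$ defined there have trimmed cost at most $1$, so optimal centers cover at least $r$ samples. By (3), one of them lies within distance $1$ of the distant pair.

## 5 Conclusions

The two-outlier theorem rests on two features of the loss: it is small near a center and constant far from all centers. On tight, separated groups, minimizing the risk therefore forces the centers to cover as many samples as possible, and a pair outweighs an isolated point wherever the pair lies. The matching lower bound holds when some sample is left uncovered and ties are resolved toward bounded centers.

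## A Appendix

### A.1 Proof of Lemma 1

Since $f\ge0$, the choice $s=0$ gives $0\le\phi(t)\le t^2/2$. For $a,b\ge0$ and $s\in P(b)$,

$$
\phi(a)\le\tfrac12(a-s)^2+f(s)=\phi(b)+(a-b)(b-s)+\tfrac12(a-b)^2. \tag{2}
$$

The middle term is non-positive if $a\le b$, by shrinkage, and zero if $a,b>\tau$, by (1). In either case, summing (2) over $j$ equal steps between $a$ and $b$ gives $\phi(a)\le\phi(b)+(a-b)^2/(2j)$ for every $j$. Hence $\phi(a)\le\phi(b)$. So $\phi$ is non-decreasing, and it equals a constant $M$ beyond $\tau$. If $M=0$, then $\phi\equiv0$. Since the minimum defining $\phi$ is attained, this would force $f\equiv0$.

The function $\phi(t)-t^2/2$ is finite on $\mathbb R$ and is an infimum of affine functions, so it is concave and continuous. Thus $R$ is continuous. A center farther than $\tau$ from all samples can be moved onto a sample without increasing $R$. We may therefore minimize over a compact set, where the minimum is attained. $\square$

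### A.2 Proof of Theorem 1

*The data.* Fix $0\le\varepsilon\le\tau$ with $r\varepsilon^2<2M$. On a coordinate axis, place $n-r+k$ groups as follows.

| Group | Number of samples | Location |
|---|---|---|
| $G_1$ | $2$ | $-t-\tau$ and $-t-\tau-\varepsilon$ |
| $G_2$ | $r-k$ | in $[8\tau,\,8\tau+\varepsilon]$ |
| $G_j$, $3\le j\le n-r+k$ | $1$ | $4j\tau$ |

These $n$ samples form $\mathcal X_2^n(t)$. Only $G_1$ depends on $t$, so each is a 2-modification of $\mathcal X^n:=\mathcal X_2^n(0)$.

*The count.* Let $N(\mathcal C)$ be the number of samples covered by $\mathcal C$. Different groups are more than $2\tau$ apart, so $k$ centers reach at most $k$ groups. Each group reached contributes at most one sample, except that $G_1$ may add one more and $G_2$ may add $r-k-1$ more. Hence

$$
N(\mathcal C)\le r,\quad\text{with equality only if $G_1$ is covered.} \tag{3}
$$

*The comparison.* Let $\mathcal C^0$ consist of one sample from each of $G_1,\dots,G_k$. These groups hold $r$ samples, each within $\varepsilon$ of a center. By Lemma 1, every optimal $\mathcal C$ satisfies

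$$
\big(n-N(\mathcal C)\big)M\ \le\ R(\mathcal C)\ \le\ R(\mathcal C^0)\ \le\ (n-r)M+\tfrac12r\varepsilon^2\ <\ (n-r+1)M. \tag{4}
$$

Thus $N(\mathcal C)\ge r$. By (3), $\mathcal C$ covers exactly $r$ samples, including $G_1$. A center within $\tau$ of a point of $G_1$ has norm at least $t$.

For property 1, take $\varepsilon=0$. Then (4), with $N(\mathcal C)=r$, shows that $\mathcal C^0$ is itself optimal. The $r$ samples at its centers have zero error, and the others are uncovered. For property 2, take $\varepsilon>0$ and distinct points in $G_2$. $\square$

### A.3 Proof of Corollary 1

Suppose $0\in P(\delta)$. Then $\phi(\delta)=\delta^2/2$ and $f(s)\ge\delta s-s^2/2$ for all $s$. If a sample at distance $d$ from its center has an error of norm $s>0$, then

$$
\tfrac12d^2\ge\phi(d)=\tfrac12(d-s)^2+f(s)\ge\tfrac12d^2+(\delta-d)s.
$$

So $d\ge\delta$, and the loss of the sample is at least $\delta^2/2$.

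In A.2, take distinct samples and $\varepsilon>0$ so small that also $r\varepsilon^2<\delta^2$. At an optimum, the uncovered samples contribute $(n-r)M$. By (4), the $r$ covered samples have total loss less than $\delta^2/2$, so all of them are inliers.

If there is no such $\delta$, a zero error is possible only for a sample that coincides with its center. At most $k$ distinct samples can do so. $\square$

### A.4 Proof of Proposition 1

Let $y$ be the replacement, and let an optimal $\mathcal C$ leave the sample $u$ uncovered. Put $x=u$ if $u\in\mathcal Y$, and otherwise choose any $x\in\mathcal Y$. If no center is farther than $D$ from $\mathcal Y$, we are done. Otherwise move all such centers to $x$.

Each moved center comes closer to every sample of $\mathcal Y$, so no loss in $\mathcal Y$ increases. If $u=y$, the loss of $y$ already had the maximal value $M$. If $u=x$, the loss of $x$ falls from $M$ to $0$, while that of $y$ rises by at most $M$. In both cases the risk does not increase, so the new centers are optimal. $\square$

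### A.5 Proof of Proposition 2

Take $\varepsilon=0$ in A.2 and transfer one sample from $G_1$ to $G_2$. Only one sample now depends on $t$. Any $k$ centers still cover at most $k+(r-k)=r$ samples, so the risk is at least $(n-r)M$.

The centers $\mathcal C^0$ attain this value. They cover exactly $r$ samples, all with zero error, and one of them has norm $t+\tau$. If $r=n$, the optimal risk is $0$. Every optimal solution then covers $G_1$, and so has a center of norm at least $t$. $\square$
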